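# Robust Budget Pacing with Coarse Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacing systems learn from logs, and logs are often aggregated by the hour or the quarter hour. Balseiro et al. (2023) showed that one trace of $T$ past auctions yields regret $\tilde O(\sqrt T)+O(W)$, where $W$ is the unknown Wasserstein shift between past and present. Their algorithm uses the exact position of every auction in the trace. We ask: *how precisely must the trace be timestamped?* Suppose that it only records which of $N$ time slots contained each auction. We show that, up to logarithms, *$T^{1/4}$ slots are necessary and sufficient* for the same guarantee. More generally, with slots of length $L$, the best guarantee of the form $R+O(W)$ has $R=\tilde\Theta(\sqrt T+L^{2/3})$. We also determine the tradeoff between $R$ and the coefficient of $W$, both for a bidder who sees the prices she pays and for a controller that sees only its spend.

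## 1 Introduction

Balseiro et al. (2023) study two ways to pace a budget from one historical trace. The first learns a dual price and keeps it fixed. It ignores the order of the trace, but an arbitrarily small distribution shift can give it linear regret. The second, Dual FTRL, turns the trace into a spend target for each auction and tracks the targets. It is robust, but it pairs the $t$-th auction of this week with the $t$-th auction of last week. Robustness is thus obtained by using information about time. We determine how much of that information is needed.

**Our model.** We keep their stochastic model and coarsen the trace. The horizon is cut into $N$ slots of length $L=T/N$, and the policy receives the samples of each slot as an unordered collection. The distributions may vary arbitrarily inside a slot. Under *auction feedback*, the advertiser sees her value and, if she wins, the competing bid. Under *spend feedback*, a controller sets a price and sees only the resulting expenditure. Dual FTRL works under both.

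**Our results.** The table gives the optimal rates up to logarithmic factors (Theorems 1–3).

| Feedback | Shift unknown: least $R$ such that regret is at most $R+O(CW)$, for $C\ge1$ | Bound $W\le\omega$ known: minimax regret |
|---|---|---|
| Auction | $\sqrt T+L^{2/3}/C$ | $\sqrt T+\omega$ |
| Spend | $\sqrt T+L^{2/3}/C^{1/3}$ | $\sqrt T+\omega+\sqrt L\,\omega^{1/4}$ |

In particular, regret $\tilde O(\sqrt T+W)$ for unknown $W$ is attainable exactly when $N=\tilde\Omega(T^{1/4})$. With no timestamps and $R=\tilde O(\sqrt T)$, the best coefficient of $W$ is $\tilde\Theta(T^{1/6})$ under auction feedback and $\tilde\Theta(\sqrt T)$ under spend feedback.

**Key insights.** In the middle of a slot, the policy does not know which of the slot's auctions have already passed, because feedback is censored. It can find out by occasionally trying other prices. This costs about $L^{2/3}$ in one slot. The main point is that the cost is paid only once, however many slots there are. A price needs to be tried only when keeping it until the end would nearly balance the budget. By then, little demand remains between that price and the current one, so trying it is cheap over the whole remaining horizon.

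**Practical implications.** Dual FTRL with slot-averaged targets needs about $\sqrt T$ slots just to avoid linear regret (Section 3). Ignoring constants, for $T=10^8$ this is $10^4$ slots, whereas $T^{1/4}=100$. Our guarantee also charges nothing for rearranging traffic within a slot, so it is useful even when exact timestamps exist.

**Technical contributions.** Our algorithm tracks no spend plan. It draws prices from a band near the empirical dual, and changes this band $O(\log T)$ times, always to a wider one. A telescoping argument bounds the cost of exploration (Lemma 5), and a chaining argument bounds the cost of the changes (Lemma 6). Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Model

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides powers of $\log T$.

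**Requests.** A request is a pair $(f,b)$ with $|f|\le b\le1$. Accepting it earns $f$ and consumes $b$. A second-price auction with value $v$ and highest competing bid $d$ is the request $(v-d,d)$. We have normalized the largest consumption and the largest rate of return to one. Other bounds change our upper bounds only by constant factors.

There are $T$ independent requests $(f_t,b_t)\sim\mathcal P_t$, and total consumption must never exceed a known budget $B\in(0,T]$. The benchmark is
$$\mathrm{FLUID}=\sup\Big\{\sum_t\mathbb E[f_tx_t]\ :\ \sum_t\mathbb E[b_tx_t]\le B,\ \ x_t=x_t(f_t,b_t)\in[0,1]\Big\}.$$
Regret is FLUID minus the expected reward of the policy.

**Slotted traces.** Let $T=NL$, and let $I_1,\dots,I_N$ be consecutive slots of length $L$. The samples $(\tilde f_t,\tilde b_t)\sim\tilde{\mathcal P}_t$ are independent of each other and of the requests. The policy receives the multiset of samples in each slot and knows none of the distributions.

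Let $\mathcal W$ be the Wasserstein distance for the metric $|f-f'|+|b-b'|$, and put
$$W=\sum_{t=1}^T\mathcal W(\mathcal P_t,\tilde{\mathcal P}_t),\qquad \overline W=\sum_{j=1}^NL\cdot\mathcal W\Big(\frac1L\sum_{t\in I_j}\mathcal P_t,\ \frac1L\sum_{t\in I_j}\tilde{\mathcal P}_t\Big).$$
Averaging couplings shows that $\overline W\le W$. Our upper bounds hold with $\overline W$ and our lower bounds with $W$, so all results hold for either measure.

**Feedback.** *Posting the price* $\mu\ge0$ means accepting exactly when $f>\mu b$. In an auction this is the bid $v/(1+\mu)$.

- Under *spend feedback*, the policy posts a price and observes only its consumption.
- Under *auction feedback*, it sees $v_t$, submits any bid, and learns $d_t$ only if it wins.

## 3 Warmup: Spreading the Plan over a Slot

The obvious use of a slotted trace is to compute the optimal spend in each slot, divide it evenly among the slot's periods, and run Dual FTRL. This fails even when there is no shift.

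**Example.** Let $b_t=1$ and $B=T/2$. In every slot, the first half of the requests have reward $1/4$ and the second half have reward $3/4$. The trace is exact, so the evenly spread target is $1/2$ per period.

With the Euclidean regularizer and step size $\eta=\Theta(1/\sqrt T)$, the price of Dual FTRL is $\eta$ times its cumulative overspend, clipped to $[0,1]$. The overspend therefore stays in $[-1/2,\,1/\eta+1/2]$. Hence at most $L/4+1/\eta+1$ of the $L/2$ good requests in a slot are accepted. Each one missed costs at least $1/2$, so regret is at least $T/16$ once $L\ge8(1/\eta+1)$.

Here is a heuristic for the correct rate. Trying another price with probability $p$ throughout a slot costs up to $pL$. It estimates the elapsed demand at that price to within $\sqrt{L/p}$. The two quantities balance at $L^{2/3}$. The next section achieves this total over all slots and all prices, without knowing $W$.

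## 4 Probe and Widen

### 4.1 Prices and Bands

For $\mu\ge0$, let $b_t^*(\mu)$ and $f_t^*(\mu)$ be the consumption and reward from posting $\mu$. For bookkeeping we also allow $\mu<0$. This means posting $0$ and writing off a full unit of budget, so that $b_t^*(\mu)=1$ and $f_t^*(\mu)=f_t^*(0)$.

The function $b_t^*$ is non-increasing on $\mathbb R$, and $0\le f_t^*\le b_t^*\le1$. Under auction feedback, posting $\mu$ reveals $b_t^*(x)$ for every $x\ge\mu$.

Define $\tilde b_t^*$ from the trace in the same way. The empirical dual is
$$\tilde\mu=\min\Big\{\mu\ge0:\sum_t\tilde b_t^*(\mu)\le B\Big\}\in[0,1].$$
The trace spends at most $B$ at prices above $\tilde\mu$ and at least $B$ at prices below it. The loss from posting $\mu$ is
$$\ell_t(\mu)=\big[f_t^*(\tilde\mu)-\tilde\mu\, b_t^*(\tilde\mu)\big]-\big[f_t^*(\mu)-\tilde\mu\, b_t^*(\mu)\big].$$

Fix $\delta\in(0,1]$ and let $K=\lceil\log_2T\rceil+2$. For each width $w\in\{\delta,\delta/2,\dots,\delta2^{-K}\}$ there is a *high band* $[\tilde\mu+w,\tilde\mu+2w]$ with sign $+1$ and a *low band* $[\tilde\mu-2w,\tilde\mu-w]$ with sign $-1$.

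For a band $r$ with width $w_r$ and sign $s_r$, let $a_t^r$, $\tilde a_t^r$ and $\ell_t^r$ be the averages of $b_t^*$, $\tilde b_t^*$ and $\ell_t$ over the band. Put
$$A_t^r=\sum_{u\ge t}a_u^r,\qquad \tilde A_t^r=\sum_{u\ge t}\tilde a_u^r .$$
The policy can compute $\tilde A_t^r$ whenever $t$ starts a slot. Note that $\sum_rw_r\le4\delta$. Bands have disjoint interiors, so monotonicity gives
$$\sum_{u\ge t}|a_u^r-a_u^q|=|A_t^r-A_t^q|\qquad\text{for all bands }q,r.\tag{1}$$

Our policies post prices $\mu_t$ and maintain $B_1=B$ and $B_{t+1}=B_t-b_t^*(\mu_t)$. They reject everything once $B_t<1$, which makes them feasible. **In the analysis, all variables refer to the run without this stopping rule**, so $B_t$ may become negative.

**Lemma 1.** *Every such policy satisfies*
$$\mathrm{Regret}\le1+\mathbb E\sum_t\ell_t(\mu_t)+\mathbb E|B_{T+1}|.$$
*Moreover, all bands $q,r$ satisfy*
$$|\ell_t^r|\le2w_r,\qquad|\ell_t^r-\ell_t^q|\le2\max\{w_q,w_r\}\,|a_t^r-a_t^q|.\tag{2}$$

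Narrow bands lose little, while wide bands have a total spend that is insensitive to shifts. The algorithm starts narrow, and widens when a wider band is forecast to balance the budget.

### 4.2 The Algorithm

Under spend feedback, all bands are *probed*. Under auction feedback, we delete the low band of width $\delta$, and only the remaining low bands are probed. Given $p\in(0,1]$ and $\lambda\ge1$, a probed band has probability and margin
$$p_r=\frac{p\,w_r}{16\delta},\qquad\theta_r=\sqrt{\frac{2L\lambda}{p_r}}+\frac{\lambda}{p_r}.$$
Other bands have $p_r=\theta_r=0$. Thus $\sum_rp_r\le p/4$.

> **Algorithm 1: Probe and Widen**
>
> The initial *base* $r_0$ is the narrowest high band, and no band is *armed*. A band is *live* while it is armed and strictly wider than the current base. For $t=1,\dots,T$:
>
> 1. **Synchronize.** If $t$ starts a slot, set $\hat A^r\leftarrow\tilde A_t^r$ for all $r$, and permanently arm every band with $s_r(B_t-\tilde A_t^r)\le L$.
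> 2. **Widen.** If some live band has $s_r(B_t-\hat A^r)\le\theta_r$, move the base to a widest such band. Let $r_t$ be the base after this step.
> 3. **Post.** Select each live band $r$ with probability $p_r$, and the base with the remaining probability. Post a uniformly random price $\mu_t$ from the selected band.
> 4. **Update.** For each live band set $\hat A^r\leftarrow\hat A^r-\hat a_t^r$. Here $\hat a_t^r=b_t^*(\mu_t)\mathbf 1\{r\text{ selected}\}/p_r$ if $r$ is probed, and $\hat a_t^r=a_t^r$ otherwise.

Under auction feedback a live high band lies above the posted price, so the value $a_t^r$ in Step 4 is observed.

### 4.3 Bounding the Forecast Errors

The forecast $\hat A^r$ has two sources of error. Let $e_r$ be the maximum of $|\tilde A_t^r-A_t^r|$ over slot starts $t$. Let $Z_r$ be the largest absolute value of $\sum_u(\hat a_u^r-a_u^r)$, where the sum runs over the updates of $r$ in an initial segment of a slot. For an unprobed band, $Z_r=0$.

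**Lemma 2.** *There is a random variable $\xi\ge0$ with $\mathbb E\xi\le16\sqrt T$ and $\sum_rw_r(e_r-\xi)^+\le2\overline W$.*

**Lemma 3.** *Every band satisfies $\mathbb E(Z_r-\theta_r)^+\le2Ne^{-\lambda}\theta_r$.*

Define
$$\alpha_r=1+e_r+(Z_r-\theta_r)^+,\qquad\epsilon_r=\alpha_r+2\theta_r,\qquad S=\sum_rw_r\epsilon_r.$$
The *surplus* of band $r$ is $Y_t^r=s_r(B_t-A_t^r)$. For a high band, this is the budget that would remain if the band were used from time $t$ on. For a low band, it is the resulting overspend. The algorithm moves to a band when its surplus is about zero.

**Lemma 4.** *(a) If $t\in[T+1]$ and $r$ is wider than $r_{t-1}$, then $Y_t^r\ge-\alpha_r$. (b) If the base moves to $r$ at time $t$, then $-\alpha_r\le Y_t^r\le\epsilon_r$.*

### 4.4 Bounding the Cost of Probing and Widening

Let $\mathbb E_t$ denote expectation given the trace, all requests, and the algorithm's draws before time $t$. Define
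$$M=\max_{t\le t'}\Big|\sum_{u=t}^{t'}\big(b_u^*(\mu_u)-\mathbb E_ub_u^*(\mu_u)\big)\Big|,\qquad\Gamma=\sum_t\ \sum_{r\text{ live in Step 3}}p_r\,|a_t^r-a_t^{r_t}|,$$
and let $H=M+\Gamma$. The martingale increments in $M$ have variance at most $1/4$, so Doob's $L^2$ inequality gives $\mathbb EM\le2\sqrt T$. By construction,
$$\Big|B_t-B_{t'}-\sum_{u=t}^{t'-1}a_u^{r_u}\Big|\le H\qquad\text{for all }t\le t'.\tag{3}$$
If no probed band is live in Step 3 during these periods, then (3) holds with $M$ in place of $H$.

The next lemma is the reason exploration is paid for only once. Its bound contains $pL$, although a band may be probed in every slot.

**Lemma 5.** $\delta H\le\delta pL+S+2M$.

**Lemma 6.** $\sum_t\mathbb E_t\,\ell_t(\mu_t)\le2+16S+18\,\delta H$.

The two feedback models differ in the final budget. Under auction feedback, the margins make low bands trigger early, and any resulting overspend is caught by a high band whose demand is observed exactly. The bound therefore involves $\alpha_r$ in place of $\epsilon_r$.

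**Lemma 7.** *Under spend feedback, $|B_{T+1}|\le M+\sum_{r:\,w_r=\delta}\epsilon_r$. Under auction feedback, $|B_{T+1}|\le M+\sum_{r:\,w_r\ge\delta/2}\alpha_r$.*

### 4.5 Putting the Bounds Together

**Theorem 1.** *Let $C\ge1$ and $\delta=1/C$.*

*(i) Under auction feedback, Algorithm 1 with $\lambda=\log(4NC)$ and $p=\min\{1,(\lambda/L)^{1/3}\}$ has*
$$\mathrm{Regret}=O\Big(\sqrt T+\frac{L^{2/3}\lambda^{1/3}}{C}+C\,\overline W\Big).$$

*(ii) Under spend feedback, Algorithm 1 with $\lambda=\log(4N)$ and $p=\min\{1,(C^2\lambda/L)^{1/3}\}$ has*
$$\mathrm{Regret}=O\Big(\sqrt T+\frac{L^{2/3}\lambda^{1/3}}{C^{1/3}}+C\,\overline W\Big).$$

For $C=1$ and $N\ge T^{1/4}$, the regret is $O(\sqrt T\log^{1/3}T+\overline W)$. This is within the bound $O(\sqrt{T\log T}+W)$ that Balseiro et al. (2023) prove with exact timestamps.

## 5 Lower Bounds and Known Shifts

**Theorem 2.** *Fix $T$, $L$ and $C\ge1$. Suppose a policy has regret at most $R+CW$ for all budgets and distributions. Then $R=\Omega(\sqrt T+L^{2/3}/C)$ under auction feedback, and $R=\Omega(\sqrt T+L^{2/3}/C^{1/3})$ under spend feedback.*

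The terms involving $L$ come from point-mass distributions in a single slot. They therefore hold against the hindsight optimum and with any number of traces. Unequal slots fixed in advance do not help either, because one of them has length at least $T/N$.

Together, Theorems 1 and 2 give the threshold $N=\tilde\Theta(T^{1/4})$ under both feedback models. The models separate when the policy is told how large the shift can be.

**Theorem 3.** *Suppose the policy knows a bound $\omega\in[1,T]$ on $W$. The minimax regret is $\tilde\Theta(\sqrt T+\omega)$ under auction feedback, for every $L$. Under spend feedback it is $\tilde\Theta(\sqrt T+\omega+\sqrt L\,\omega^{1/4})$.*

A bidder thus needs timestamps only to adapt to an unknown shift. A controller that sees only spend needs them even for a known one: with $N=1$ and $\omega=\sqrt T$, its minimax regret is $\tilde\Theta(T^{5/8})$.

## Appendix A: Related Work

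Guarantees of the form $\sqrt T+W$ originate with Jiang et al. (2020), and Balseiro et al. (2023) obtained one from a single trace. Ghuge et al. (2025) give a single-sample pricing algorithm for several resources that tracks estimated prefix consumptions. See also Faw et al. (2026) on allocation from few samples. Feng et al. (2026) and Xu et al. (2026) obtain polylogarithmic regret from one sample per period under further assumptions. Yang et al. (2026) prove Wasserstein robustness of re-solving for welfare objectives. To our knowledge, the required time resolution has not been studied. Kumar et al. (2022) divide the horizon into episodes, but assume stationarity within each one.

Braverman et al. (2026) obtain regret $O((D+\sqrt T)\sqrt{\log F})$, with full information, against $F$ experts whose cumulative spend stays within $D$ of a schedule. Linear dependence on $D$ is necessary in their model. A slotted trace can leave the ideal schedule uncertain by $D=\Theta(L)$. We get below $L$ by also using the slot's demand at other prices.

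Im et al. (2021) and Balseiro, Kroer and Kumar (2023) use unordered demand forecasts under adversarial arrival order. They study competitive ratios when each request is seen before the decision.

Several ingredients are borrowed. Lemma 1 follows the duality argument of Devanur and Hayes (2009) and Balseiro et al. (2023). Importance-weighted probes, and the balance that produces the exponent $2/3$, come from partial monitoring (Cesa-Bianchi et al., 2006). Our lower bounds combine that balance with a spend-or-save choice in the spirit of Balseiro and Gur (2019). The rising price in the proof of Theorem 3 resembles nested booking limits (Ball and Queyranne, 2009). The $\Omega(\sqrt T)$ and $\Omega(\omega)$ terms are known (Arlotto and Gurvich, 2019; Jiang et al., 2020), and we include their short proofs for completeness.

## Appendix B: Missing Proofs from Section 4

### B.1 Proof of Lemma 1

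For every $\mu\ge0$, weak duality gives $\mathrm{FLUID}\le\mu B+\sum_t\mathbb E(f_t-\mu b_t)^+$. We may use $\mu=\tilde\mu$, since the trace is independent of the requests. By the definition of $\ell_t$,
$$\sum_tf_t^*(\mu_t)=\tilde\mu B+\sum_t(f_t-\tilde\mu b_t)^+-\tilde\mu B_{T+1}-\sum_t\ell_t(\mu_t).$$
If the stopping rule first applies at time $\tau$, it forfeits reward at most $B_\tau-B_{T+1}\le1+(-B_{T+1})^+$. Since $\tilde\mu B_{T+1}+(-B_{T+1})^+\le|B_{T+1}|$, the regret bound follows.

For $\nu<\mu$, put $\Delta=b_t^*(\nu)-b_t^*(\mu)\ge0$. We claim that $\nu\Delta\le f_t^*(\nu)-f_t^*(\mu)\le\mu\Delta$.

- If $\nu\ge0$, the two decisions differ only when $\nu b_t<f_t\le\mu b_t$.
- If $\mu<0$, all three terms vanish.
- If $\nu<0\le\mu$, the middle term lies between $0$ and $\mu(b_t^*(0)-b_t^*(\mu))\le\mu\Delta$.

Hence $|\ell_t(\mu)-\ell_t(\nu)|\le\max\{|\mu-\tilde\mu|,|\nu-\tilde\mu|\}\,\Delta$. Taking one price to be $\tilde\mu$ gives the first part of (2). Averaging the two prices over two bands gives the second. ∎

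### B.2 Proof of Lemma 2

For $x\ge0$ we have $b^*(x)=b\,\mathbf 1\{x<\rho\}$, where $\rho=f^+/b\in[0,1]$ and $0/0=0$. For two requests with $\rho\le\rho'$,
$$\int_{\mathbb R}|b^*(x)-b'^*(x)|\,dx=\rho|b-b'|+(f'^+-f^+)+\rho(b-b')\le2|b-b'|+|f-f'|.$$
Integrating against an optimal coupling in each slot shows that
$$g(x)=\sum_j\Big|\sum_{t\in I_j}\big(\mathbb Eb_t^*(x)-\mathbb E\tilde b_t^*(x)\big)\Big|\qquad\text{satisfies}\qquad\int_{\mathbb R}g\le2\overline W.$$

Let $U_t=\sup_{x\ge0}|\sum_{u\ge t}(b_u^*(x)-\mathbb Eb_u^*(x))|$. This is a submartingale in reversed time. Doob's inequality and symmetrization with independent random signs give
$$\big\|\max_tU_t\big\|_2\le2\|U_1\|_2\le4\Big\|\sup_{x\ge0}\Big|\sum_u\pm\, b_u\mathbf 1\{x<\rho_u\}\Big|\Big\|_2\le8\sqrt T.$$
For the last step, condition on the requests and sort them by $\rho_u$. The sums become partial sums of independent centered terms, and Doob's inequality applies again.

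Define $\tilde U_t$ likewise from the trace, and let $\xi=\max_tU_t+\max_t\tilde U_t$. Then $e_r\le\xi+w_r^{-1}\int_rg$, wherever $\tilde\mu$ falls. Summing over the bands, whose interiors are disjoint, proves the lemma. ∎

### B.3 Proof of Lemma 3

We use Freedman's inequality. If a martingale starts at zero, has increments bounded by $c$ in absolute value, and has total conditional variance at most $V$, then its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2V+2cy/3))$. For $y=\sqrt{2Vx}+cx$, this is at most $2e^{-x}$.

For a probed band and one slot, the inequality applies with $c=1/p_r$ and $V=L/p_r$. Take $x=\lambda+u$ with $u\ge0$. Since $\lambda\ge1$, we have $y\le(1+u)\theta_r$. A union bound over slots gives $\Pr(Z_r>(1+u)\theta_r)\le2Ne^{-\lambda-u}$. Integrate over $u$. For unprobed bands both sides of the lemma are zero. ∎

### B.4 Proof of Lemma 4

Bands are armed only at slot starts, and the base only widens. So a band that is live at the start of Step 2 has been updated in every earlier period of the slot. It therefore satisfies
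$$|\hat A^r-A_t^r|\le e_r+Z_r.\tag{4}$$
Also, every surplus changes by at most one per period.

(a) For $t=1$, the choice of $\tilde\mu$ gives $s_r(B-\tilde A_1^r)\ge0$, so $Y_1^r\ge-e_r$. Let $t\ge2$.

- If $r$ was armed in period $t-1$, it failed the test in Step 2, since otherwise $r_{t-1}$ would be at least as wide as $r$. By (4), $Y_{t-1}^r\ge\theta_r-e_r-Z_r$, and so $Y_t^r\ge-\alpha_r$.
- Otherwise, let $t_0$ start the slot containing $t-1$. Then $Y_{t_0}^r>L-e_r$ and $t-t_0\le L$, so $Y_t^r\ge-e_r$.

(b) The lower bound is (a). The test in Step 2 and (4) give $Y_t^r\le\theta_r+e_r+Z_r\le\epsilon_r$. ∎

### B.5 Proof of Lemma 5

Consider a band $r$ that is live in Step 3 of some period. These periods form an interval $[t_1,t_2]$, where $t_1$ is the time at which $r$ was armed.

Throughout this interval $r$ is wider than the base, so it lies above the base if it is high and below the base if it is low. Hence $|a_t^r-a_t^{r_t}|=s_r(a_t^{r_t}-a_t^r)$. By (3), the arming rule and Lemma 4(a),
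$$\sum_{t=t_1}^{t_2}|a_t^r-a_t^{r_t}|\le Y_{t_1}^r-Y_{t_2+1}^r+H\le(L+e_r)+\alpha_r+H\le L+2\epsilon_r+H.$$
Multiply by $p_r$ and sum over $r$. Since $p\le1$,
$$H=M+\Gamma\le M+\frac{pL}4+\frac H4+\frac S{8\delta}.$$
Rearrange and use $\delta\le1$. ∎

### B.6 Proof of Lemma 6

By (2), $\sum_t\mathbb E_t\ell_t(\mu_t)\le\sum_t\ell_t^{r_t}+2\delta\Gamma$. Summing over the moves of the base,
$$\sum_t\ell_t^{r_t}=\sum_t\ell_t^{r_0}+\sum_{\text{moves }q\to r\text{ at time }t}\ \ \sum_{u\ge t}(\ell_u^r-\ell_u^q).\tag{5}$$
Since $w_{r_0}\le1/(4T)$, the first sum on the right is at most $1$. For each width $w$, define
$$z(w)=H+\sum_{i:\,w_i\ge w}\epsilon_i,$$
which is non-increasing in $w$.

Consider a move $q\to r$ at time $t$. Form the chain $q=i_0,i_1,\dots,i_k=r$, where $i_j$ has sign $s_r$ and width $2^jw_q$ for $j\ge1$. We claim that every band $i\ne r_0$ in the chain satisfies
$$|B_t-A_t^i|\le z(w_i).\tag{6}$$

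- For $j\ge1$, monotonicity and Lemma 4 give $-\epsilon_{i_j}\le Y_t^{i_j}\le Y_t^r\le\epsilon_r$.
- If $q\ne r_0$, then $|Y^q|\le\epsilon_q$ held when $q$ became the base. By (3), $Y^q$ has since changed by at most $H$.

This proves (6). Now split the move's term in (5) along the chain. By (1), (2) and (6), a link from width $w$ to width $2w$ contributes at most $4w\cdot2z(w)$. The one link that leaves $r_0$ contributes at most $4w_{r_0}T\le1$.

The base only widens, so across all moves each width is left by at most one link. Therefore
$$\sum_t\ell_t^{r_t}\le2+8\sum_ww\,z(w)\le2+16\,\delta H+16S,$$
where we used $\sum_{w\le w_i}w\le2w_i$. Finally, $\Gamma\le H$. ∎

### B.7 Proof of Lemma 7

Note that $Y_{T+1}^r=s_rB_{T+1}$. Let $w^*$ be the largest width of a probed band. It is $\delta$ under spend feedback and $\delta/2$ under auction feedback.

If $r_T$ is narrower than $w^*$, apply Lemma 4(a) at time $T+1$ to the two bands of width $w^*$. This bounds $B_{T+1}$ on both sides.

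Otherwise, no probed band is live after the move to $r=r_T$. Lemma 4(b) and (3) then give
$$-\alpha_r-M\le s_rB_{T+1}\le\epsilon_r+M.$$
This settles spend feedback. It also settles auction feedback when $r$ is high, because then $\epsilon_r=\alpha_r$.

In the remaining case $r$ is the low band of width $\delta/2$. The left inequality gives $B_{T+1}\le\alpha_r+M$. Lemma 4(a) for the high band $q$ of width $\delta$ gives $B_{T+1}\ge-\alpha_q$. ∎

### B.8 Proof of Theorem 1

Let $\sigma=\sqrt{L\lambda/p}$. In both parts, $1/p\le L^{1/3}$ and $\delta\lambda\le1+\log(4N)$. Since $\theta_r\le\sqrt{32\delta/w_r}\,\sigma+16\delta\lambda/(pw_r)$,
$$\sum_rw_r\theta_r=O(\delta\sigma+K\delta\lambda/p)=O(\delta\sigma+\sqrt T).$$
Lemmas 2 and 3 give $\mathbb ES=O(\sqrt T+\overline W+\delta\sigma)$. Lemmas 1, 5 and 6 then give
$$\mathrm{Regret}\le O\big(\sqrt T+\overline W+\delta pL+\delta\sigma\big)+\mathbb E|B_{T+1}|.$$
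A band of width at least $\delta/2$ has $\mathbb Ee_r\le16\sqrt T+4C\overline W$ and $\theta_r=O(\sigma+\lambda/p)$.

(i) Here $2Ne^{-\lambda}=\delta/2$. By Lemmas 3 and 7, $\mathbb E|B_{T+1}|=O(\sqrt T+C\overline W+\delta\sigma)$. The choice of $p$ gives
$$pL\le L^{2/3}\lambda^{1/3},\qquad\sigma\le\sqrt{L\lambda}+L^{2/3}\lambda^{1/3}.$$
Finally, $\delta\sqrt{L\lambda}\le\sqrt{L(1+\log4N)}=O(\sqrt T)$.

(ii) Here $2Ne^{-\lambda}=1/2$ and $\lambda/p=O(\sqrt T)$. By Lemmas 3 and 7, $\mathbb E|B_{T+1}|=O(\sqrt T+C\overline W+\sigma)$. The choice of $p$ gives
$$\delta pL\le(\delta\lambda L^2)^{1/3},\qquad\sigma\le\sqrt{L\lambda}+(\delta\lambda L^2)^{1/3}.$$
Finally, $L\lambda=L\log(4N)=O(T)$. ∎

## Appendix C: Missing Proofs from Section 5

### C.1 Proof of Theorem 2

For the $\sqrt T$ term, let $v_t=1$, let $d_t$ be uniform on $\{1/2,1\}$, and take $B=T/4$ and $W=0$. Then $\mathrm{FLUID}=T/4$, while the reward is at most $\frac12\min\{\mathrm{Bin}(T,\frac12),\,T/2\}$. Hence $R=\Omega(\sqrt T)$. We may now assume that $L$ exceeds a large constant.

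Put $m=\lfloor L/5\rfloor$ and $\beta=1/(128C)$. For each feedback model we build two scenarios, $0$ and $1$. Each is a distribution over deterministic instances, all with the same slotted trace. The construction starts at time $1$ and fits in the first slot. All unspecified requests and samples are *worthless*, meaning $(f,b)=(0,1)$. The assumed guarantee holds for each instance, and hence on average. On a deterministic instance no run earns more than FLUID.

An *urn* is a block of $2m$ requests of two types, *near* and *far*, in uniformly random order. In scenario 0 it has $m$ near requests, and in scenario 1 it has $m+\Delta$ or $m-\Delta$. Different urns are ordered independently. Certain actions in an urn will be called *probes*. Every other action has the same outcome and feedback for both types. Let $Q$ be the total number of probes.

**Claim.** *Suppose there are at most two urns, $n\le m/2$, and $32n\Delta^2\le m^2$.*

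*(a) In scenario 0, the expected number of probes of near requests is at least $\frac n3\Pr_0(Q\ge n)$.*

*(b) If $\mathcal E\subseteq\{Q<n\}$ is determined by the policy's history up to the end of the urns, then $|\Pr_0(\mathcal E)-\Pr_1(\mathcal E)|\le1/4$.*

*Proof.* By exchangeability, successive probes in an urn meet successive draws without replacement. After $i\le m/2$ draws in scenario 0, the next draw is near with probability $\pi\in[1/3,2/3]$. This gives (a).

After the same draws, the probability $\pi'$ in scenario 1 satisfies $|\pi'-\pi|=\Delta/(2m-i)\le2\Delta/(3m)$. Therefore
$$\mathrm{KL}(\pi'\,\|\,\pi)\le\frac{(\pi'-\pi)^2}{\pi(1-\pi)}\le\frac{2\Delta^2}{m^2}.$$
The event $\mathcal E$ is a function of the policy's random seed and the first $n$ draws from each urn. The chain rule and Pinsker's inequality bound the difference in (b) by $\sqrt{2n}\,\Delta/m\le1/4$. ∎

**Auction feedback.** Let $n=\lfloor m^{2/3}/8\rfloor$, $\Delta=4n$ and $B=2n$. All values equal $1$. There is one urn, in which near means $d=\frac12+\beta$ and far means $d=1$, which is worthless. A probe is a bid that would win a near auction.

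- In scenario 0, the urn is followed by $\Delta$ auctions with $d=\frac12$. The trace is exact.
- In scenario 1, the urn has $m+\Delta$ near auctions and everything after it is worthless. The trace is obtained by changing $\Delta$ near auctions to $d=\frac12$, so $CW=2C\beta\Delta=n/16$.

The two slotted traces coincide.

Suppose $\Pr_0(Q\ge n)\ge1/2$. In scenario 0 the optimum is $B$, while the reward is at most $B$ minus $2\beta$ per near auction won. Claim (a) gives $R\ge\beta n/3=n/(384C)$.

Otherwise, Claim (b) gives $\Pr_1(Q<n)\ge1/4$. In scenario 1, winning $3n$ near auctions is feasible and earns at least $n$. On the event $Q<n$ the policy earns at most $n/2$. Hence $R+n/16\ge n/8$.

In both cases $R=\Omega(L^{2/3}/C)$.

**Spend feedback.** If $C>\sqrt m$, the $\sqrt T$ term already implies the bound. Otherwise let
$$n=\lfloor(Cm)^{2/3}/2\rfloor,\qquad\Delta=\lfloor m/\sqrt{32n}\rfloor,\qquad B=2m+\Delta.$$
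The Claim applies, and both $\Delta$ and $\beta n$ are $\Theta(m^{2/3}C^{-1/3})$. Every request has $b=1$. There are two urns, followed by a tail of $\Delta$ requests.

| Block | Rewards | Probe | Scenario 0 | Scenario 1 |
|---|---|---|---|---|
| First urn | near $\frac12-\beta$, far $0$ | price $<\frac12-\beta$ | $m$ near | $m+\Delta$ near |
| Second urn | near $\frac12+\beta$, far $1$ | price $\ge\frac12+\beta$ | $m$ near | $m-\Delta$ near |
| Tail | $1$ or $0$ | none | all $1$ | all $0$ |

In scenario 0 the trace is exact. In scenario 1 it is obtained by changing $\Delta$ rewards from $\frac12-\beta$ to $\frac12+\beta$, so $CW=\Delta/64$. Again the slotted traces coincide.

Call it a *mistake* to accept a reward below $\frac12$ or to reject one above $\frac12$. Every probe of a near request is a mistake. With $D=B/2+\sum_t(f_t-\frac12)^+$,
$$D-\text{reward}=\tfrac12(\text{unspent budget})+\sum_{\text{mistakes}}\big|f_t-\tfrac12\big|.$$
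The optimum is $D$ in scenario 0 and $D-\beta\Delta$ in scenario 1. Let $B'$ be the budget left after the urns, and let $\mathcal E=\{Q<n,\ B'\ge\Delta/2\}$. One of three cases holds.

- If $\Pr_0(Q\ge n)\ge1/4$, Claim (a) gives regret at least $\beta n/12$ in scenario 0.
- If $\Pr_0(B'<\Delta/2)\ge1/4$, then on this event half the tail is missed. Regret in scenario 0 is at least $\Delta/16$.
- If $\Pr_0(\mathcal E)\ge1/2$, then $\Pr_1(\mathcal E)\ge1/4$. On $\mathcal E$ the policy falls short of the optimum of scenario 1 by at least $\Delta/4-\beta\Delta\ge\Delta/8$. Its regret there is at least $\Delta/32$, so $R\ge\Delta/64$.

In all cases $R=\Omega(L^{2/3}/C^{1/3})$. ∎

### C.2 Proof of Theorem 3

**Lower bounds.** The $\sqrt T$ term is as above. For the $\omega$ term, assume $\omega\ge2$ and let $B=k=\lfloor\omega/2\rfloor$. Present $k$ requests $(\frac12,1)$. Follow them with either $k$ requests $(1,1)$, as in the trace, or $k$ worthless requests. A policy that accepts $x$ of the first group in expectation has regret at least $x/2$ in the first case and $(k-x)/2$ in the second. One of these is at least $k/4$.

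Under spend feedback, the third term is $O(\omega)$ unless $L$ is large and $\omega\le m^{2/3}$. In that range, use the construction of C.1 with $C=(m^{2/3}/\omega)^{3/4}\in[1,\sqrt m]$. Its shift is at most $\Delta/(64C)\le m^{2/3}C^{-4/3}=\omega$. One of its scenarios has regret $\Omega(m^{2/3}C^{-1/3})=\Omega(\sqrt L\,\omega^{1/4})$.

**Upper bound under spend feedback.** Apply Theorem 1(ii) with $C=\max\{1,(L^{2/3}/\omega)^{3/4}\}$.

**Upper bound under auction feedback.** Take $\delta=1$, keep all bands, and number them from the lowest to the highest. Let $h_r=2\omega/w_r$. The base starts at the lowest band and only moves up. Every price is drawn uniformly from the base.

For each band above the base, auction feedback lets the policy compute $\hat A_t^r=\tilde A_1^r-\sum_{u<t}a_u^r$. By Lemma 2, $|\hat A_t^r-A_t^r|\le\xi+h_r$. Before posting at time $t$, move the base to the highest such band with $\hat A_t^r-B_t\ge h_r$, if there is one.

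Let $X_t^r=A_t^r-B_t$ and $\zeta=\xi+M+1$. There are no probes, so (3) holds with $M$. We use four facts.

1. At time $1$, high bands have $X_1^r\le\xi+h_r$ and low bands have $X_1^r\ge-\xi-h_r$.
2. If $r>r_t$, then $r$ failed the test at time $t$, so $X_{t+1}^r\le2h_r+\xi+1$.
3. If the base moves to $r$ at time $t$, then $X_t^r\ge-\xi$.
4. While $r$ is the base, $X^r$ changes by at most $M$. With facts 1 and 2, this gives $X_t^r\le2h_r+\zeta$ for every high band $r\ge r_{t-1}$.

Expand $\ell_t^{r_t}$ along consecutive bands, starting from the narrowest band with the same sign as $r_t$. The starting terms total at most $1$.

A link between low bands $i$ and $i+1$ is used while $r_t\le i$, which is an initial interval $[1,\tau]$. If this interval is nonempty, facts 1 and 2 give
$$\sum_{t\le\tau}(a_t^i-a_t^{i+1})\le\sum_{t\le\tau}(a_t^{r_t}-a_t^{i+1})\le X_{\tau+1}^{i+1}-X_1^{i+1}+M\le3h_{i+1}+2\zeta.$$

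A link between high bands $i$ and $i+1$ is used from the first time $t$ with $r_t>i$. Facts 3 and 4 give
$$A_t^i-A_t^{i+1}\le X_t^i-X_t^{r_t}\le2h_i+2\zeta.$$

By (2), a link whose narrower band has width $w$ therefore contributes at most $4w(6\omega/w+2\zeta)$. The total loss is $O(\omega K+\zeta)$.

Finally, $X_{T+1}^r=-B_{T+1}$ for every $r$. Fact 4 for the highest band gives $-B_{T+1}\le4\omega+\zeta$. Facts 1, 3 and 4 for the final base give $B_{T+1}\le2\omega+\zeta$. Since $\mathbb E\zeta=O(\sqrt T)$, Lemma 1 bounds the regret by $O(\sqrt T+\omega K)=\tilde O(\sqrt T+\omega)$. ∎
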